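\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\smallskip\noindent{\bfseries\boldmath #1}\hspace{0.5em}}

\title{The Exact Order of Shallow ReLU Surrogates for Parametrized Potentials, Uniformly in the Number of Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately one hidden layer of $M$ ReLU neurons can approximate the parameter-to-solution map of $-\Delta u+\mu(t)u=f$ when the constants may not depend on the number $N$ of parameters. The domain is any bounded open set in $\R^d$, $d\ge2$, and the source and Dirichlet data are fixed. The potential is affine in $t\in[0,1]^N$ and takes values in a fixed positive interval. No smoothness or decay is assumed. The worst-case $L^2$ error has exact order $M^{-2/d}$, both uniformly and in mean square over $t$. The lower bound comes from pixel potentials with $N\asymp M$ and unit source or boundary data. The matching network has no logarithmic loss.

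Burman, Larson, Larsson and Vallin proved the conditional uniform rate $\sqrt{N+1}\,M^{-1/2}$ for extreme learning machines. With features adapted to the equation, this rate therefore improves to $M^{-1}$ in two space dimensions and $M^{-2/3}$ in three, and no further uniformly in $N$. Adaptation is necessary: features drawn independently of the potentials admit no bound $CN^aM^{-\alpha}$ with $\alpha>0$.
\end{abstract}

\section{Introduction}

\paragraph{Parameter-Dependent Potentials.}
Let $\Omega\subset\R^d$ be bounded and open, and let $\Omega_t=[0,1]^N$. For $t\in\Omega_t$ we consider
\begin{equation}\label{eq:pde}
-\Delta u+\mu(t)u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,\qquad
\mu(t)=\mu_0+\sum_{i=1}^Nt_i\mu_i
\end{equation}
With $f=0$ this is an optical model used in quantitative photoacoustic tomography (QPAT), where the absorbed energy $\mu u$ is measured. Burman, Larson, Larsson and Vallin \cite{BLLV} replace the map $t\mapsto u(t)$ by an extreme learning machine (ELM) of the form
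\begin{equation}\label{eq:net}
u_M(t)=w_0+\sum_{m=1}^Mw_m\,\sigma(b_m\cdot t+c_m),\qquad \sigma(s)=\max(s,0)
\end{equation}
Here $b_m\in\R^N$ and $c_m\in\R$ are drawn at random, and the functions $w_m\in L^2(\Omega)$ are fitted to finite element solutions. Under an approximation and stability assumption on the features, they bound the parametric error by $M^{-1/2}$ in mean square and by $\sqrt{N+1}\,M^{-1/2}$ uniformly in $t$ \cite[Section 3.3]{BLLV}. The exponent is that of Barron \cite{Bar}. The constants pass through a Sobolev embedding in $N$ variables, and their growth with $N$ is not tracked.

\paragraph{Motivation for Rates Uniform in $N$.}
In imaging, $t_i$ may be the absorption in a pixel. Then $N$ grows with the resolution, and all parameters are equally important. The only information that survives refinement is the pointwise bound on $\mu$. We ask for the best rate that \eqref{eq:net} can reach from this information alone.

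The standard dimension-independent estimates need more. Sparse polynomial approximation assumes that the $\mu_i$ decay \cite{CDS,BCM}. Estimates for holomorphic operators assume that the input set is smooth or has decaying widths \cite{CD,HSZ}. The closest result for shallow networks is due to Cao, Guo, Huang and Liu \cite{CGHL}. They prove operator Barron regularity for elliptic problems with summable amplitudes. They deduce mean-square rates $M^{-1/2-\tau/N}$, for any $\tau>0$, for cosine networks with $N$ retained inputs, up to truncation errors. Pixel families have $\sum_i\|\mu_i\|_{L^\infty}\asymp N$, so their amplitudes are not uniformly summable. Another line of work emulates iterative solvers and can handle rough coefficients, but the depth grows with the accuracy \cite{MS,KMP,HGE}. We know of no earlier result that identifies the rate for one hidden layer on the set of all bounded potentials.

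\paragraph{Contributions and Significance.}
We prove the following for $d\ge2$ and potentials with fixed pointwise bounds.
\begin{itemize}
\item For pixel potentials with $N\asymp M$ and unit source or boundary data, every surrogate \eqref{eq:net} has mean-square error at least $cM^{-2/d}$. In the uniform norm the same bound holds for one scalar output, such as the total absorbed energy.
\item For any fixed data, a single network with $M$ neurons has error at most $CM^{-2/d}$ on \emph{all} admissible potentials. Thus one hidden layer attains the order of the Kolmogorov width of the solution set, with the same neurons serving every parametrization. This is the main result.
\item For features chosen independently of the $\mu_i$, no algebraic rate holds with constants polynomial in $N$.
\item Given the adapted features, weighted least squares with at most $4(M+1)$ PDE solves attains the rate $M^{-2/d}$ in mean square, up to the error of those solves.
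\end{itemize}
The exponent is therefore set by the space dimension. A network with $M\asymp h_x^{-d}$ neurons, the number of unknowns on a mesh of size $h_x$, matches the finite element accuracy $h_x^2$ for every $N$.

\paragraph{Paper Outline.}
Section \ref{sec:problem} fixes the setting and states the exact order. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:upper} constructs the matching network. Section \ref{sec:fit} treats fitting from finite element solutions. Section \ref{sec:conclusions} records the limits of the results.

\section{The Problem and Its Approximation Order}\label{sec:problem}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the pairing and norm of $L^2(\Omega)$, and $\|\cdot\|_{\mathcal O}$ for the norm of $L^2(\Omega_t;L^2(\Omega))$. The boundary condition in \eqref{eq:pde} means $u-g\in H^1_0(\Omega)$.

\begin{ass}[Standing Assumptions]\label{ass}
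The numbers $0<\mu_{\min}<\Lambda$ are fixed.
\begin{itemize}
\item \textbf{Domain.} $\Omega\subset\R^d$ is bounded, open and nonempty, and $d\ge2$.
\item \textbf{Potentials.} $\mu_i\in L^\infty(\Omega)$, and $\mu_{\min}\le\mu(t)\le\Lambda$ a.e.\ for every $t\in\Omega_t$. We call such a family \emph{admissible}.
\item \textbf{Data.} $g\in H^1(\Omega)$ and $f=f_0+\sum_{i=1}^Nt_if_i$, where $f_0\in H^{-1}(\Omega)$ and $f_i\in L^2(\Omega)$ for $i\ge1$.
\end{itemize}
\end{ass}

Let $u_0$ solve \eqref{eq:pde} with zero potential and source $f_0$, and put
\begin{equation}\label{eq:F}
F=\Lambda|u_0|+\sum_{i=1}^N|f_i|
\end{equation}
When $f$ is independent of $t$, the function $F$ depends neither on $N$ nor on the $\mu_i$. By \emph{unit data} we mean $(f,g)=(1,0)$ or $(f,g)=(0,1)$. The second choice is QPAT with constant illumination.

\begin{thm}[Exact Order]\label{thm:main}
Let Assumption \ref{ass} hold and let $M\ge1$.

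\emph{(i)} There is a surrogate \eqref{eq:net} such that
\begin{equation}\label{eq:upper}
\sup_{t\in\Omega_t}\|u(t)-u_M(t)\|\le C\|F\|M^{-2/d}
\end{equation}
where $C$ depends only on $\Omega$ and $\Lambda$.

\emph{(ii)} For unit data and $r\in\{2,\infty\}$,
\begin{equation}\label{eq:exact}
cM^{-2/d}\le\sup_{N\ge1}\ \sup_{\mu_0,\dots,\mu_N}\ \inf_{u_M}\|u-u_M\|_{L^r(\Omega_t;L^2(\Omega))}\le CM^{-2/d}
\end{equation}
The inner supremum is over admissible families, and $c,C>0$ depend only on $\Omega,\mu_{\min},\Lambda$. The lower bound is realized by linearly independent potentials $\mu_i\ge0$ with $N\asymp M$.
\end{thm}

The proof is completed at the end of Section \ref{sec:upper}. We use the following facts throughout. For $0\le\mu\le\Lambda$, let $R(\mu)=(-\Delta+\mu)^{-1}$ with zero boundary values, and let $G=R(0)$. The operator $G$ is compact and self-adjoint on $L^2(\Omega)$. The resolvent identity and the weak maximum principle give
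\begin{equation}\label{eq:res}
R(\mu)=(I+G\mu)^{-1}G,\qquad (I+G\mu)^{-1}=I-R(\mu)\mu,\qquad |R(\mu)v|\le G|v|
\end{equation}

\section{Lower Bounds}\label{sec:lower}

In this section the data are unit data, and constants may depend on $\Omega,\mu_{\min},\Lambda$. Put $\bar\mu=(\Lambda+\mu_{\min})/2$ and $\kappa=(\Lambda-\mu_{\min})/2$.

\subsection{Pixel Potentials}

Let $\bar u$ be the solution for the constant potential $\bar\mu$. It is smooth in $\Omega$ and not identically zero. Fix a closed cube $\Omega_0\subset\Omega$ on which $\bar u$ does not vanish. Divide it into $N=n^d$ congruent cubes $P_l$ of side $h\asymp N^{-1/d}$, and set
\begin{equation}\label{eq:pixel}
\mu(t)=\bar\mu+\kappa\sum_{l=1}^N(2t_l-1)\mathbf 1_{P_l}
\end{equation}
This family is admissible. Its potentials $\mu_0=\bar\mu-\kappa\mathbf 1_{\Omega_0}$ and $\mu_l=2\kappa\mathbf 1_{P_l}$ are nonnegative and linearly independent. We also consider the scalar quantity
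\begin{equation}\label{eq:J}
\mathcal J(\mu)=\min_{v-g\in H^1_0(\Omega)}\bigl\{\|\nabla v\|^2+(\mu v,v)-2(f,v)\bigr\}
\end{equation}
Testing \eqref{eq:pde} with $u-g$ shows that $\mathcal J=-\int_\Omega u$ for $(f,g)=(1,0)$, and $\mathcal J=\int_\Omega\mu u$ for $(f,g)=(0,1)$.

\begin{thm}[Output and Input Bottlenecks]\label{thm:lower}
There are $c>0$ and $N_0$ such that the following hold for the family \eqref{eq:pixel} with $N\ge N_0$.

\emph{(i)} Every subspace $\mathcal V\subset L^2(\Omega)$ of dimension at most $N/2$ satisfies
\[
\Bigl(\int_{\Omega_t}\dist(u(t),\mathcal V)^2\,dt\Bigr)^{1/2}\ge cN^{-2/d}
\]

\emph{(ii)} For $m\le N/2$, every matrix $B\in\R^{m\times N}$ and every function $\Theta:\R^m\to\R$ satisfy
\[
\sup_{t\in\Omega_t}|\mathcal J(\mu(t))-\Theta(Bt)|\ge cN^{-2/d}
\]
\end{thm}

\begin{proof}
Let $\chi_l\ge0$ be rescaled copies of one smooth bump, compactly supported inside $P_l$, with $\|\chi_l\|=1$. Then
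\begin{equation}\label{eq:bumps}
\|\nabla\chi_l\|\le Ch^{-1},\qquad\|\Delta\chi_l\|\le Ch^{-2},\qquad
\beta_l:=(\bar u,\chi_l)\ \text{ satisfies }\ \beta_l^2\ge ch^d
\end{equation}

\step{1. Averaging.}
Let $t$ be uniformly distributed and put $\nu=\mu(t)-\bar\mu$. By \eqref{eq:res},
\[
\|u(t)-\bar u\|=\|R(\mu(t))(\nu\bar u)\|\le C\|G(\nu\bar u)\|
\]
For each normalized eigenfunction $e$ of $G$, independence and the Cauchy--Schwarz inequality give
\[
\E(\nu\bar u,e)^2=\frac{\kappa^2}{3}\sum_l\Bigl(\int_{P_l}\bar u\,e\Bigr)^2\le Ch^d
\]
Moreover $\|\nu\bar u\|\le C$, and the eigenvalues of $G$ tend to zero. Splitting the eigenfunction expansion at a large fixed index shows that $\E\|u(t)-\bar u\|^2\to0$ as $N\to\infty$.

\step{2. Proof of (i).}
Define $\mathcal Av=((v,\Delta\chi_l))_{l=1}^N$. The supports are disjoint, so $|\mathcal Av|\le Ch^{-2}\|v\|$. The equation gives $\mathcal Au(t)=X(t)+X'(t)$, where
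\[
X_l=\mu(t)|_{P_l}\,\beta_l-(f,\chi_l),\qquad |X'(t)|\le\Lambda\|u(t)-\bar u\|
\]
The $X_l$ are independent, with variances $\kappa^2\beta_l^2/3\ge ch^d$. Let $\Pi$ be the orthogonal projection of $\R^N$ onto $(\mathcal A\mathcal V)^\perp$. Its trace is at least $N/2$, and hence $\E|\Pi X|^2\ge ch^dN/2\ge c'$. By Step 1, $\E|\Pi\mathcal Au|^2\ge c'/4$ for large $N$. Since $|\Pi\mathcal Au|\le Ch^{-2}\dist(u,\mathcal V)$, this proves (i).

\step{3. Proof of (ii).}
We use an extreme-point argument that is classical in the theory of widths; see \cite{Pin}. Let $s$ be an extreme point of $\ker B\cap[-1,1]^N$. At least $N-m$ of its coordinates have modulus one. Otherwise a nonzero vector in $\ker B$ would be supported on the remaining coordinates, contradicting extremality.

Put $\nu=\kappa\sum_ls_l\mathbf 1_{P_l}$. The potentials $\bar\mu$ and $\bar\mu\pm\nu$ belong to \eqref{eq:pixel}, and their parameters have the same image under $B$. For $w\in H_0^1(\Omega)$, use $\bar u\mp w$ as competitors in \eqref{eq:J}. This gives
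\[
\mathcal J(\bar\mu+\nu)+\mathcal J(\bar\mu-\nu)-2\mathcal J(\bar\mu)
\le2\|\nabla w\|^2+2\bar\mu\|w\|^2-4(\nu\bar u,w)
\]
Take $w=\tau h^2\sum_ls_l\beta_l\chi_l$. By \eqref{eq:bumps}, the right-hand side is at most
\[
(C\tau^2-4\kappa\tau)h^2\sum_ls_l^2\beta_l^2
\]
For a small fixed $\tau>0$, this is at most $-ch^2$. The function $\Theta(Bt)$ takes one value at the three parameters, so its error at one of them is at least $ch^2/4$.
\end{proof}

\begin{rem}[Scope of the Bounds]
Part (i) applies to every surrogate with values in the span of at most $N/2$ functions. Part (ii) applies to every network whose first layer has at most $N/2$ neurons, whatever its depth, activation or weights.
\end{rem}

\subsection{Features Independent of the Potentials}

The next proof is the dimension count of Barron \cite{Bar}, in the form used for random features by Hsu et al.\ \cite{HSSV}; see also \cite{YS}. The additional point is that the hard functions occur as solutions of \eqref{eq:pde}.

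\begin{thm}[Adaptation Is Necessary]\label{thm:oblivious}
For each integer $k\ge1$ there are $c_k,C_k>0$ with the following property. Let $N\ge k$, and let $(\sigma_1,\dots,\sigma_M)$ be a random tuple in $L^2(\Omega_t)$ with any distribution. There is a deterministic admissible family of linearly independent potentials $\mu_i\ge0$ such that
\[
\mathbb P\Bigl(\inf_{w_0,\dots,w_M\in L^2(\Omega)}\Bigl\|u-w_0-\sum_{m=1}^Mw_m\sigma_m\Bigr\|_{\mathcal O}\ge c_k\Bigr)\ge1-\frac{C_k(M+1)}{N^k}
\]
\end{thm}

\begin{proof}
\step{1. Choice of Coordinates.}
Let $P$ be the orthogonal projection of $L^2(\Omega_t)$ onto the span of $1,\sigma_1,\dots,\sigma_M$. For $\mathcal I\subset\{1,\dots,N\}$ with $|\mathcal I|=k$, put $L_{\mathcal I}=\prod_{i\in\mathcal I}\sqrt3(2t_i-1)$. These functions are orthonormal, so $\sum_{\mathcal I}\|PL_{\mathcal I}\|_{L^2(\Omega_t)}^2\le M+1$. We can therefore fix $\mathcal I$ with
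\begin{equation}\label{eq:I}
\E\|PL_{\mathcal I}\|_{L^2(\Omega_t)}^2\le(M+1)k^kN^{-k}
\end{equation}

\step{2. Choice of Potentials.}
Take disjoint sets $E_0,\dots,E_N\subset\Omega$ of positive measure, and define
\[
\mu(t)=\mu_{\min}+\frac\kappa k\sum_{i\in\mathcal I}t_i+\tau\sum_{i=1}^Nt_i\mathbf 1_{E_i}
\]
For $0<\tau\le\kappa$ this family has the stated properties. Choose a normalized Dirichlet eigenfunction $e$, with eigenvalue $\lambda$, such that $(1,e)\ne0$. Put $\varphi(t)=(u(t),e)$, so that $|\varphi|\le C$.

For $\tau=0$, the function $\varphi$ is a nonzero multiple of $(\lambda+\mu_{\min}+\frac\kappa k\sum_{i\in\mathcal I}t_i)^{-1}$. Its mixed derivative $\partial_{\mathcal I}\varphi$ has one strict sign. Integration by parts gives
\[
\int_{\Omega_t}\varphi L_{\mathcal I}\,dt=3^{k/2}\int_{\Omega_t}\partial_{\mathcal I}\varphi\prod_{i\in\mathcal I}t_i(1-t_i)\,dt\ne0
\]
The modulus is independent of $N$ and $\mathcal I$; call it $3c_k$. The term containing $\tau$ changes $u$ by at most $C\tau$ in $L^2(\Omega)$. Fix $\tau>0$ so small that the modulus remains at least $2c_k$.

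\step{3. Conclusion.}
For any $v$ in the range of $P$, testing against $(I-P)L_{\mathcal I}$ gives
\[
\|\varphi-v\|_{L^2(\Omega_t)}\ge2c_k-C\|PL_{\mathcal I}\|_{L^2(\Omega_t)}
\]
Apply this to the $e$-component of the surrogate, and use Markov's inequality with \eqref{eq:I}.
\end{proof}

\begin{rem}[Consequence for ELMs]
Given $a$ and $\alpha>0$, choose $k$ with $\alpha(k-1)>a$, and let $M=N^{k-1}\to\infty$. The theorem shows that a bound $CN^aM^{-\alpha}$ cannot hold with a fixed positive probability for all admissible families, if the feature distribution does not depend on the family. This does not contradict the conditional theorem in \cite{BLLV}, whose constants may depend on $N$. It shows that for such distributions the constants cannot be polynomial in $N$.
\end{rem}

\section{A Surrogate of Optimal Order}\label{sec:upper}

We now dispense with the parametrization. For $0\le F\in L^2(\Omega)$, let
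\[
U=\{\mu\in L^\infty(\Omega):0\le\mu\le\Lambda\},\qquad
\mathcal U=U\times\{f\in L^2(\Omega):|f|\le F\}
\]
A \emph{network with $M$ neurons} on $\mathcal U$ is a map $\mathcal N=w_0+\sum_{m=1}^Mw_m\,\sigma\circ A_m$. Here $w_m\in L^2(\Omega)$, and the $A_m$ are continuous affine functionals on $L^\infty(\Omega)\times L^2(\Omega)$.

\begin{thm}[One Network for All Potentials]\label{thm:operator}
Let $\Omega\subset\R^d$ be bounded and open, with $d\ge2$. For every $M\ge1$ there is a network with at most $M$ neurons such that
\[
\sup_{(\mu,f)\in\mathcal U}\|R(\mu)f-\mathcal N(\mu,f)\|\le C(\Omega,\Lambda)\|F\|M^{-2/d}
\]
\end{thm}

The proof expands $R(\mu)f$ into products of localized pieces of $G$. A product with scales $j_1,\dots,j_k$ has size about $4^{-\sum j_i}$ and has $2^{d\sum j_i}$ terms. This is the balance that the rate $M^{-2/d}$ requires. However, many products have the same size, and truncating the expansion would lose an unbounded factor. We remove this loss by sampling terms at random. The number of samples is governed by the finest scale $\max j_i$ alone.

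By scaling, we assume that $\Omega\subset(0,1)^d$ and $\|F\|=1$. Functions are extended by zero. For operators we write $A\preceq\bar A$ if $\bar A$ is bounded and positivity preserving and $|Av|\le\bar A|v|$ for all $v$. This relation is preserved by products and by norm-convergent sums.

\subsection{Multilevel Decomposition of the Green Operator}

Let $\mathcal D_j$ consist of the $2^{dj}$ dyadic subcubes of $(0,1)^d$ of side $2^{-j}$. For $Q\in\mathcal D_j$, let $Q^*$ be the open concentric cube of three times the side, and let $\widehat Q$ be the parent of $Q$. We call the elements $\gamma=(j,n)$ of $\Gamma=\{1,2,\dots\}^2$ \emph{letters}. The next lemma uses the iterated Caccioppoli argument of Bebendorf and Hackbusch \cite{BH}.

\begin{lem}[Localized Expansion]\label{lem:green}
For $\gamma=(j,n)$ and $Q\in\mathcal D_j$ there are real functions $\phi_{\gamma,Q},\psi_{\gamma,Q}\in L^2(\Omega)$, supported in $Q$ and $\widehat Q^*$ respectively, such that $\|\phi_{\gamma,Q}\|\le1$ and
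\begin{equation}\label{eq:bessel}
\Bigl(\sum_{Q\in\mathcal D_j}(|\psi_{\gamma,Q}|,|v|)^2\Bigr)^{1/2}\le C(d)\,4^{-j}n^{-4}\|v\|
\end{equation}
and
\[
G=\sum_{\gamma\in\Gamma}G_\gamma,\qquad G_\gamma v=\sum_{Q\in\mathcal D_j}\phi_{\gamma,Q}\,(\psi_{\gamma,Q},v)
\]
If $\bar G_\gamma$ is defined in the same way from $|\phi_{\gamma,Q}|$ and $|\psi_{\gamma,Q}|$, then $G_\gamma\preceq\bar G_\gamma$ and $\|\bar G_\gamma\|\le C(d)\,4^{-j}n^{-4}$.
\end{lem}

\begin{proof}
\step{1. Telescoping.}
Let $G^Q$ be the Dirichlet solution operator of $-\Delta$ on $Q^*\cap\Omega$, taken to be zero if this set is empty. Poincar\'e's inequality gives $\|G^Qv\|\le C4^{-j}\|v\|_{L^2(Q^*)}$ for $Q\in\mathcal D_j$. Hence $G^{(j)}=\sum_{Q\in\mathcal D_j}\mathbf 1_QG^Q$ has norm at most $C4^{-j}$. Since $G^{(0)}=G$,
\[
G=\sum_{j\ge1}(G^{(j-1)}-G^{(j)})=\sum_{j\ge1}\sum_{Q\in\mathcal D_j}B_Q,\qquad
B_Q=\mathbf 1_Q(G^{\widehat Q}-G^Q)
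\]

\step{2. Singular Values.}
The function $w=(G^{\widehat Q}-G^Q)v$ belongs to $H^1_0(\Omega)$ and is harmonic in $Q^*\cap\Omega$. Choose equally spaced concentric cubes $Q=Q_0\subset\dots\subset Q_{4d}=Q^*$. For $\eta\in C_c^\infty(Q_i)$ we have $\eta^2w\in H_0^1(Q^*\cap\Omega)$. Testing with this function for a suitable cutoff gives
\[
\|\nabla w\|_{L^2(Q_{i-1})}\le C2^j\|w\|_{L^2(Q_i)}
\]
Divide each of $Q_0,\dots,Q_{4d-1}$ into $m^d$ congruent subcubes. Requiring $w$ to have mean zero on all of them imposes at most $4dm^d$ linear conditions on $v$. Under these conditions, Poincar\'e's inequality gives $\|w\|_{L^2(Q_{i-1})}\le Cm^{-1}\|w\|_{L^2(Q_i)}$ for every $i$. Thus $\|B_Qv\|\le Cm^{-4d}4^{-j}\|v\|$. By the min--max principle, $B_Q$ is compact and its $n$th singular value is at most $C4^{-j}n^{-4}$.

\step{3. Conclusion.}
Take a singular value decomposition of $B_Q$, absorbing the singular values into the functions $\psi$. If it terminates, pad it with zeros. The support properties follow from the definition of $B_Q$. Each point belongs to at most $6^d$ of the sets $\widehat Q^*$, $Q\in\mathcal D_j$, which proves \eqref{eq:bessel}. The bound on $\bar G_\gamma$ follows because the $\phi_{\gamma,Q}$ have disjoint supports for fixed $\gamma$.
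\end{proof}

\subsection{Resummation of the Coarse Scales}

The Neumann series in $G\mu$ need not converge. We therefore invert a finite-rank part exactly. This is an operator analogue of the splitting into finitely many large variables and a small tail in \cite{CDS}.

For a finite set $\Gamma_0\subset\Gamma$, let $G_\lo$ and $G_\hi$ be the sums of $G_\gamma$ over $\Gamma_0$ and over its complement. Define $\bar G_\lo$ and $\bar G_\hi$ likewise. Put $\kappa_0=\|I+\Lambda G\|$, and take $\Gamma_0$ so large that
\begin{equation}\label{eq:small}
\kappa_0\Lambda\sum_{\gamma\notin\Gamma_0}\|\bar G_\gamma\|\le\frac14
\end{equation}
A second condition on $\Gamma_0$ is imposed in Section \ref{sec:sum}. From now on, $C_*\ge1$ denotes constants that may depend on $\Gamma_0$. \emph{The constants $C,C_0,C_1,C_2$ do not depend on $\Gamma_0$.}

\begin{lem}[Coarse Resolvent]\label{lem:coarse}
For $\mu\in U$, the operators $S=(I+G_\lo\mu)^{-1}$ and $T=\mu S$ exist and have the following properties.

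\emph{(i)} There is an operator $\bar T$, independent of $\mu$, such that $T\preceq\bar T$, $\mu I\preceq\bar T$ and $\|\bar T\|\le2(\Lambda+1)\kappa_0$.

\emph{(ii)} There are a bounded linear map $z:L^\infty(\Omega)\to\R^D$, a compact set $\mathcal K$ with $z(U)\subset\mathcal K\subset[-1,1]^D$, and an open neighborhood $\mathcal Z\subset\mathbb C^D$ of $\mathcal K$ with the following property. If $\psi=\psi_{\gamma,Q}$ and $\phi=\phi_{\gamma',Q'}$ with $\gamma,\gamma'\in\Gamma_0$, then
\[
(\psi,T\phi)=(|\psi|,\bar T|\phi|)\,h(z(\mu))
\]
for a function $h$ that is holomorphic on $\mathcal Z$, real on $\mathcal K$, and satisfies $|h|\le1$ on $\mathcal Z$.

\emph{(iii)} In operator norm,
\begin{equation}\label{eq:series}
R(\mu)=\sum_{q\ge0}(-SG_\hi\mu)^qS(G_\lo+G_\hi),\qquad
S=I-G_\lo\mu+G_\lo TG_\lo\mu
\end{equation}
\end{lem}

\begin{proof}
\step{1. Domination.}
Choose $\rho\in(0,1]$ with $\kappa_0\rho\sum_{\gamma\in\Gamma}\|\bar G_\gamma\|\le1/4$. Let $U_\rho$ consist of the complex potentials $\tilde\mu=\mu+\nu$ with $\mu\in U$ and $\|\nu\|_{L^\infty}<\rho$. Then
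\[
I+G_\lo\tilde\mu=(I+G\mu)-(G_\hi\mu-G_\lo\nu)
\]
By \eqref{eq:res}, $(I+G\mu)^{-1}\preceq I+\Lambda G$. A Neumann series and \eqref{eq:small} give
\[
(I+G_\lo\tilde\mu)^{-1}\preceq\bar S:=\sum_{i\ge0}\bigl[(I+\Lambda G)(\Lambda\bar G_\hi+\rho\bar G_\lo)\bigr]^i(I+\Lambda G),\qquad\|\bar S\|\le2\kappa_0
\]
Since $I\preceq\bar S$, the operator $\bar T=(\Lambda+1)\bar S$ proves (i). It also dominates $T(\tilde\mu)$ for all $\tilde\mu\in U_\rho$.

\step{2. Dependence on Finitely Many Moments.}
Write $G_\lo=\Phi\Psi$. Here $\Psi$ lists the bilinear pairings with the $\psi_{\gamma,Q}$, $\gamma\in\Gamma_0$, and $\Phi$ forms linear combinations of the corresponding $\phi_{\gamma,Q}$. The finite matrix $Z=\Psi\tilde\mu\Phi$ is linear in $\tilde\mu$. Since $I+\Phi\Psi\tilde\mu$ is invertible, so is $I+Z$, and
\[
\Psi T(\tilde\mu)\Phi=Z(I+Z)^{-1}
\]
Let $z(\mu)$ be the coordinates of $Z$ in a basis of the range of the real map $\mu\mapsto Z$, scaled so that $z(U)\subset[-1,1]^D$. The map $z$ has a linear right inverse. Hence $\mathcal Z=z(U_\rho)$ is open and contains $\mathcal K=\overline{z(U)}$. The entries of $Z(I+Z)^{-1}$ are holomorphic on $\mathcal Z$, and Step 1 bounds them by $(|\psi|,\bar T|\phi|)$. This proves (ii), with $h=0$ when this bound is zero.

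\step{3. The Series.}
We have $I+G\mu=S^{-1}(I+SG_\hi\mu)$ and $\|SG_\hi\mu\|\le1/2$. This gives the first identity in \eqref{eq:series}. The second is $(I+A)^{-1}=I-A+A(I+A)^{-1}A$ with $A=G_\lo\mu$.
\end{proof}

Insert the second identity of \eqref{eq:series} into the first. The term of order $q$ becomes a sum of $2\cdot3^{q+1}$ products, which we call \emph{patterns}. Each is an alternating product of $k\le3q+3$ factors $G_\lo$ or $G_\hi$ and $k-1$ factors $\mu$ or $T$. At least $q$ factors equal $G_\hi$, and $T$ occurs only between two factors $G_\lo$.

Expanding every $G_\lo$ and $G_\hi$ into letters produces \emph{words}
\begin{equation}\label{eq:word}
W(\mu,f)=\pm G_{\gamma_1}X_1G_{\gamma_2}\cdots X_{k-1}G_{\gamma_k}f,\qquad
\gamma_i=(j_i,n_i),\quad X_i\in\{\mu,T\}
\end{equation}
Words arising from different patterns are counted separately. To a word we attach the numbers
\begin{equation}\label{eq:a}
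j_*=\max_ij_i,\qquad\ell=\sum_ij_i-j_*,\qquad a_W=C_0^k\,4^{-j_*-\ell}\prod_in_i^{-4}
\end{equation}
Here $C_0\ge1$ is at least the constant in Lemma \ref{lem:green} times $2(\Lambda+1)\kappa_0$.

\subsection{Approximation of One Word}

We first approximate scalar monomials. Passing through a rapidly convergent Fourier series is a standard device; compare \cite{Bar,SX}. What we need is a growth rate in the degree that is independent of $D$.

\begin{lem}[ReLU Approximation of Monomials]\label{lem:relu}
Let $h$ be holomorphic on $\mathcal Z$ and real on $\mathcal K$, with $|h|\le1$. For $k\ge0$ and $\delta>0$, the function $h(z)y_1\cdots y_k$ can be approximated within $\delta$ on $\mathcal K\times[-1,1]^k$ by a scalar network with at most $C_*C_1^k\delta^{-1/2}$ neurons. The constant $C_1\ge1$ is absolute.
\end{lem}

\begin{proof}
Fix a smooth cutoff equal to one on $\mathcal K$ and compactly supported in $\mathcal Z\cap(-\pi,\pi)^D$. Its product with $h$ has Fourier coefficients $\alpha_\xi$, $\xi\in\mathbb Z^D$. By Cauchy's estimates these decay faster than any power, uniformly in $h$. Likewise $y=\sum_{m\in\mathbb Z}\beta_me^{imy}$ on $[-1,1]$ for a fixed rapidly decaying sequence. Multiplying the series and taking real parts gives
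\[
h(z)y_1\cdots y_k=\sum_{\lambda=(\xi,m_1,\dots,m_k)}c_\lambda\cos(\lambda\cdot(z,y)+\vartheta_\lambda),\qquad
c_\lambda=|\alpha_\xi|\prod_i|\beta_{m_i}|
\]
Put $L_\lambda=1+|\lambda|_1$. Since $L_\lambda\le(1+|\xi|_1)\prod_i(1+|m_i|)$,
\[
\Sigma:=\sum_\lambda(c_\lambda L_\lambda^2)^{1/3}\le C_*C^k
\]
with $C$ absolute. We may assume $\Sigma>0$. Give the term $\lambda$ the tolerance $\delta_\lambda=\delta(c_\lambda L_\lambda^2)^{1/3}/\Sigma$. These tolerances sum to $\delta$.

Discard the term if $c_\lambda\le\delta_\lambda$. Otherwise interpolate $s\mapsto c_\lambda\cos(s+\vartheta_\lambda)$ on $[-L_\lambda,L_\lambda]$ by $n_\lambda=\lceil L_\lambda(c_\lambda/\delta_\lambda)^{1/2}\rceil$ linear pieces of equal length. The error is at most $c_\lambda L_\lambda^2/n_\lambda^2\le\delta_\lambda$. The interpolant is a constant plus $n_\lambda$ neurons, and
\[
\sum_\lambda n_\lambda\le2\sum_\lambda(c_\lambda L_\lambda^2)^{1/3}(\Sigma/\delta)^{1/2}=2\Sigma^{3/2}\delta^{-1/2}\qedhere
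\]
\end{proof}

The next lemma is the central estimate. It uses Maurey's empirical method \cite{Pis}, stratified in the spirit of Makovoz \cite{Mak}.

\begin{lem}[Compression of a Word]\label{lem:word}
Every word satisfies $\|W\|\le a_W$ on $\mathcal U$. For $0<\delta\le1$, it can be approximated within $4a_W\delta$, uniformly on $\mathcal U$, by a network with at most
\begin{equation}\label{eq:cost}
C_*C_2^k\,2^{dj_*+11d\ell/12}\,\delta^{-3/4}
\end{equation}
neurons. The constant $C_2\ge1$ is absolute.
\end{lem}

\begin{proof}
\step{1. Expansion into Paths.}
Put $K=2^{dj_*}$. A \emph{path} is a tuple $\omega=(Q_1,\dots,Q_k)$ with $Q_i\in\mathcal D_{j_i}$. There are $K2^{d\ell}$ paths. Write $\phi_i=\phi_{\gamma_i,Q_i}$ and $\psi_i=\psi_{\gamma_i,Q_i}$, and define
\[
y_i=\frac{(\psi_i,X_i\phi_{i+1})}{(|\psi_i|,\bar T|\phi_{i+1}|)}\quad(i<k),\qquad
y_k=\frac{(\psi_k,f)}{(|\psi_k|,F)}
\]
A factor with zero denominator is set to zero; its numerator also vanishes. All factors lie in $[-1,1]$. Let $Y_\omega=y_1\cdots y_k$, let $c_\omega\ge0$ be the product of the denominators, and put $c_Q=\sum_{\omega:Q_1=Q}c_\omega$. Then
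\begin{equation}\label{eq:paths}
W=\pm\sum_{Q\in\mathcal D_{j_1}}\phi_{\gamma_1,Q}\sum_{\omega:Q_1=Q}c_\omega Y_\omega,\qquad
\sum_Qc_Q^2\le a_W^2
\end{equation}
The inequality follows from \eqref{eq:bessel} and the identity
\[
c_Q=(|\psi_{\gamma_1,Q}|,\bar T\bar G_{\gamma_2}\cdots\bar T\bar G_{\gamma_k}F)
\]
The $\phi_{\gamma_1,Q}$ have disjoint supports and norm at most one. Hence $\|W\|\le a_W$.

\step{2. A Small Net of Inputs.}
We count the distinct factors $y_i$ that are not identically zero, as the path varies. If $X_i=\mu$, such a factor requires $|\widehat Q_i^*\cap Q_{i+1}|>0$. Up to null sets, $\widehat Q_i^*$ is a union of $6^d$ dyadic cubes of side $2^{-j_i}$. There are therefore at most $6^d2^{d\max(j_i,j_{i+1})}\le6^dK$ such pairs. If $X_i=T$, both letters are in $\Gamma_0$, so there are at most $C_*$ pairs. There are at most $K$ choices for $y_k$. In total there are $K'\le C_*kK$ factors.

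Divide $[-1,1]^{K'}$ into at most $(3k/\delta)^{K'}$ cubes of side at most $\delta/k$. For each cube that contains the vector of factors of some input, select one such input. This gives a set $\mathcal U_\delta\subset\mathcal U$ of at most $(3k/\delta)^{K'}$ elements. Every input has a representative in $\mathcal U_\delta$ at which each $Y_\omega$ differs by at most $\delta$.

\step{3. Sampling.}
Set $H=4K'\log(3k/\delta)+2K$. For each $Q$ with $c_Q>0$, draw
\[
m_Q=\lceil H\delta^{-2}c_Q^2/a_W^2\rceil
\]
paths starting at $Q$, with probabilities $c_\omega/c_Q$. All draws are independent. Let $\widetilde W$ be obtained from \eqref{eq:paths} by replacing the inner sum by $c_Q$ times the sample mean of $Y_\omega$. Let $e_Q(\mu,f)$ be that sample mean minus its expectation.

For a fixed input, Hoeffding's lemma gives $\E\exp(s\sqrt{m_Q}\,e_Q)\le\exp(s^2/2)$ for real $s$. Averaging over a centered Gaussian $s$ of variance $1/2$ gives $\E\exp(m_Qe_Q^2/4)\le\sqrt2$. By independence,
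\[
\E\sum_{(\mu,f)\in\mathcal U_\delta}\exp\Bigl(\frac14\sum_Qm_Qe_Q^2\Bigr)\le(3k/\delta)^{K'}2^{K/2}\le e^{H/4}
\]
Some realization therefore has $\sum_Qm_Qe_Q^2\le H$ on all of $\mathcal U_\delta$. For this realization $\sum_Qc_Q^2e_Q^2\le a_W^2\delta^2$ on $\mathcal U_\delta$. Passing from an input to its representative changes each $e_Q$ by at most $2\delta$. Thus
\[
\sup_{\mathcal U}\|W-\widetilde W\|\le3a_W\delta
\]
The number of sampled paths is at most $H\delta^{-2}+K\le C_*k^2K\delta^{-3}$.

\step{4. Conversion to Neurons.}
Use whichever of $W$ and $\widetilde W$ has fewer paths. Since $\min(A,B)\le A^{11/12}B^{1/12}$, their number is at most
\[
\min\bigl(K2^{d\ell},\,C_*k^2K\delta^{-3}\bigr)\le C_*k^2K\,2^{11d\ell/12}\delta^{-1/4}
\]
By Lemma \ref{lem:coarse}(ii), the product of the factors of $Y_\omega$ that involve $T$ has the form $h(z(\mu))$ with $|h|\le1$ on $\mathcal Z$. The other factors are continuous linear functionals of $(\mu,f)$. Lemma \ref{lem:relu} thus approximates each $Y_\omega$ within $\delta$ using at most $C_*C_1^k\delta^{-1/2}$ neurons.

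In both $W$ and $\widetilde W$, the nonnegative weights of the paths starting at $Q$ sum to $c_Q$. The additional error is therefore at most $a_W\delta$. Multiplying the two counts proves \eqref{eq:cost} with $C_2=4C_1$.
\end{proof}

\subsection{Summation over All Words}\label{sec:sum}

\begin{proof}[Proof of Theorem \ref{thm:operator}]
Put $p=d/2\ge1$, and assign to each word the weight
\[
r_W=(C_0C_2)^{k/2}\,2^{-\ell/12}\prod_in_i^{-2}
\]
By \eqref{eq:a}, $r_W^2/a_W=C_2^k4^{j_*+\ell}2^{-\ell/6}$. Hence $a_W\le r_W^24^{-j_*}$, and the bound \eqref{eq:cost} is at most
\begin{equation}\label{eq:cost2}
C_*(r_W^2/a_W)^p\,\delta^{-3/4}
\end{equation}

\step{1. Families of Words.}
Let $i_*$ be the first position with $j_i=j_*$. Group two words into the same \emph{family} if they have the same pattern and the same $i_*$, and differ only in $j_{i_*}$. Within a family $r_W$ is constant, while $a_W$ takes distinct values from a geometric progression of ratio $4$. Set
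\[
\zeta=\sum_{(j,n)\in\Gamma}2^{-j/12}n^{-2},\qquad
\zeta_\hi=\sum_{(j,n)\notin\Gamma_0}2^{-j/12}n^{-2},\qquad A=(C_0C_2)^{1/2}\zeta
\]
Note that $\zeta\ge\sum_nn^{-2}\ge1$. Since $A$ does not depend on $\Gamma_0$, we may fix $\Gamma_0$ so that both \eqref{eq:small} and $\zeta_\hi\le1/(6A^3)$ hold.

A pattern of order $q$ offers at most $3q+3$ choices of $i_*$. At least $(q-1)_+$ of the other letters lie outside $\Gamma_0$. Summing over those other letters and over $n_{i_*}$ gives
\begin{equation}\label{eq:families}
\sum_{\text{families}}r_W\le\sum_{q\ge0}2\cdot3^{q+1}(3q+3)A^{3q+3}\zeta_\hi^{(q-1)_+}<\infty
\end{equation}
The sums of $r_W^2$ and $r_W^p$ over families are then finite as well. In particular $\sum_Wa_W<\infty$, so $R(\mu)f=\sum_WW(\mu,f)$ converges absolutely and uniformly on $\mathcal U$.

\step{2. Allocation of Neurons.}
Given $\varepsilon>0$, put $x_W=a_W/(\varepsilon r_W)$. If $x_W\le1$, discard the word. The error is at most $\varepsilon r_Wx_W$.

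If $x_W>1$, apply Lemma \ref{lem:word} with $\delta=x_W^{-7/6}$. The error is at most $4\varepsilon r_Wx_W^{-1/6}$. By \eqref{eq:cost2}, the number of neurons is at most
\begin{equation}\label{eq:cost3}
C_*\varepsilon^{-p}r_W^p\,x_W^{-p+7/8}\le C_*\varepsilon^{-p}r_W^p\,x_W^{-1/8}
\end{equation}

\step{3. Conclusion.}
Within one family these bounds form geometric sums. A family therefore contributes error at most $C\varepsilon r_W$ and at most $C_*\varepsilon^{-p}r_W^p$ neurons. By \eqref{eq:families}, the total error is at most $C_*\varepsilon$ and the total number of neurons is at most $C_*\varepsilon^{-d/2}$. Only finitely many words are retained, since each bound \eqref{eq:cost3} is at least one. The set $\Gamma_0$ was chosen in terms of $\Omega$ and $\Lambda$ alone. Taking $\varepsilon=(C_*/M)^{2/d}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have
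\[
u(t)=u_0+R(\mu(t))\tilde f(t),\qquad\tilde f(t)=\sum_{i=1}^Nt_if_i-\mu(t)u_0
\]
The pair $(\mu(t),\tilde f(t))$ is affine in $t$ and belongs to $\mathcal U$, with $F$ given by \eqref{eq:F}. Hence $u_M(t)=u_0+\mathcal N(\mu(t),\tilde f(t))$ has the form \eqref{eq:net}. Theorem \ref{thm:operator} gives (i) and the upper bound in (ii).

Every surrogate \eqref{eq:net} takes values in a space of dimension at most $M+1$. Apply Theorem \ref{thm:lower}(i) with the smallest $N=n^d\ge\max(N_0,2M+2)$. Then $N\asymp M$, and the lower bound in (ii) follows.
\end{proof}

\begin{rem}[A Scalar Output Is Equally Hard]
For $(f,g)=(1,0)$, integrating $u_M$ over $\Omega$ gives a scalar network for $\int_\Omega u$. By Theorem \ref{thm:lower}(ii), its uniform error also has exact worst-case order $M^{-2/d}$.
\end{rem}

\section{Fitting from Finite Element Solutions}\label{sec:fit}

Once the features are fixed, the output weights can be found by one linear solve, as in an ELM. The argument below is the least-squares method of Temlyakov \cite{Tem}, applied to Hilbert-valued data. It uses the following theorem of Batson, Spielman and Srivastava \cite{BSS}. If finitely many vectors in $\R^n$ satisfy $\sum_iv_iv_i^\top=I$, then there are $s_i\ge0$, at most $4n$ of them nonzero, such that all eigenvalues of $\sum_is_iv_iv_i^\top$ lie in $[1,9]$.

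\begin{thm}[Error Estimate for the Fitted Surrogate]\label{thm:fit}
Under Assumption \ref{ass}, fix the features of the surrogate in Theorem \ref{thm:main}\emph{(i)}. There are $J\le4(M+1)$ points $t_j^*\in\Omega_t$ and weights $\varrho_j>0$, depending only on these features, with the following property. Suppose that $\|u_j^*-u(t_j^*)\|\le\eta$ for all $j$. Let $u_h$ minimize $\sum_j\varrho_j\|v(t_j^*)-u_j^*\|^2$ among surrogates $v$ with these features. Then
\[
\|u-u_h\|_{\mathcal O}\le3\eta+C(\Omega,\Lambda)\|F\|M^{-2/d}
\]
\end{thm}

\begin{proof}
Let $\mathbf v(t)$ list an $L^2(\Omega_t)$-orthonormal basis of the span of $1$ and the features. Its entries are continuous and $\int_{\Omega_t}\mathbf v\mathbf v^\top dt=I$. By Carath\'eodory's theorem, $I$ is a finite convex combination of matrices $\mathbf v(t)\mathbf v(t)^\top$. The quoted theorem therefore provides points and weights such that
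\[
\|v\|_{\mathcal O}^2\le\|v\|_*^2:=\sum_j\varrho_j\|v(t_j^*)\|^2\le9\|v\|_{\mathcal O}^2
\]
This holds for scalar combinations of the basis, and then for $L^2(\Omega)$-valued ones by summing over components. Constant functions give $\sum_j\varrho_j\le9$.

Let $e$ be the right-hand side of \eqref{eq:upper}. Least squares is an orthogonal projection for $\|\cdot\|_*$, and it fixes $u_M$. Hence
\[
\|u_h-u_M\|_{\mathcal O}\le\|u_h-u_M\|_*\le\|u^*-u_M\|_*\le3(\eta+e)
\]
The triangle inequality gives $\|u-u_h\|_{\mathcal O}\le3\eta+4e$.
\end{proof}

\begin{rem}[Balance with the Mesh]
Let $\Omega$ be a convex polygon or polyhedron, let $g=0$, and let $f\in L^2(\Omega)$ be fixed. Linear elements on shape-regular meshes give $\eta\le Ch_x^2\|f\|$, uniformly over admissible potentials. Therefore
\[
\|u-u_h\|_{\mathcal O}\le C\bigl(h_x^2+M^{-2/d}\bigr)\|f\|
\]
with $C$ independent of $N$. The fitted surrogate takes values in the span of the $J$ computed solutions. By Theorem \ref{thm:lower}(i), no method with this property has worst-case error of smaller order than $J^{-2/d}$.
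\end{rem}

\begin{rem}[Reconstruction in QPAT]
Let $\mathcal Q$ be an orthogonal measurement projection, and write $\mathcal H(t)=\mathcal Q[\mu(t)u(t)]$. Let $\hat t$ minimize $\|\mathcal Q[\mu(t)u_M(t)]-\mathcal H(t^\dagger)\|$, with $u_M$ from Theorem \ref{thm:main}(i). Comparing $\hat t$ with $t^\dagger$, as in \cite[Section 4.4]{BLLV}, gives
\[
\|\mathcal H(\hat t)-\mathcal H(t^\dagger)\|\le2\Lambda\sup_t\|u(t)-u_M(t)\|
\]
If the Lipschitz stability estimate assumed there applies to $\hat t$ and $t^\dagger$, the reconstructed potential thus has error at most $CC_{\mathrm{stab}}\|F\|M^{-2/d}$. The stability constant may depend on $N$, and we claim no lower bound for the reconstruction error.
\end{rem}

\section{Conclusions}\label{sec:conclusions}

For potentials constrained only by pointwise bounds, shallow ReLU surrogates have worst-case error of exact order $M^{-2/d}$, uniformly in the number of parameters. The dimension of the output space already prevents a faster rate, and the nonlinear dependence on the potential costs only a constant factor in width.

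\paragraph{Main takeaways:}
\begin{itemize}
\item With adapted features, the exponent $1/2$ in \cite{BLLV} improves to $1$ for $d=2$ and to $2/3$ for $d=3$. The factor $\sqrt{N+1}$ and the random-feature assumption are not needed.
\item These exponents are optimal among bounds uniform in $N$. For $d\ge5$, even $M^{-1/2}$ is unattainable in this sense.
\item Features drawn without regard to the potentials cannot reach any algebraic rate with constants polynomial in $N$.
\end{itemize}

The results have three limits. The lower bound lets $N$ grow with $M$, so it does not exclude faster convergence for a fixed family. The upper bound counts neurons rather than nonzero weights, and it is an existence result whose constants have not been optimized or tested numerically. Finally, Theorem \ref{thm:fit} concerns weighted least squares, not the minimum-norm interpolant used in \cite{BLLV}. Finding an inexpensive rule that produces features of optimal order remains open.

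\begin{thebibliography}{99}
\footnotesize

\bibitem{BCM} M.~Bachmayr, A.~Cohen, G.~Migliorati. Sparse polynomial approximation of parametric elliptic PDEs. Part I: affine coefficients. \emph{ESAIM Math. Model. Numer. Anal.} 51 (2017), 321--339.

\bibitem{Bar} A.~R.~Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39 (1993), 930--945.

\bibitem{BSS} J.~Batson, D.~A.~Spielman, N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41 (2012), 1704--1721.

\bibitem{BH} M.~Bebendorf, W.~Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. \emph{Numer. Math.} 95 (2003), 1--28.

\bibitem{BLLV} E.~Burman, M.~G.~Larson, K.~Larsson, J.~Vallin. Solving inverse parametrized problems via finite elements and extreme learning networks. arXiv:2602.14757 (2026).

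\bibitem{CGHL} S.~Cao, R.~Guo, D.~Z.~Huang, N.~Liu. Operator Barron regularity for elliptic equations and application to neural operator approximation. arXiv:2610.37101 (2026).

\bibitem{CD} A.~Cohen, R.~DeVore. Kolmogorov widths under holomorphic mappings. \emph{IMA J. Numer. Anal.} 36 (2016), 1--12.

\bibitem{CDS} A.~Cohen, R.~DeVore, C.~Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's. \emph{Anal. Appl.} 9 (2011), 11--47.

\bibitem{HGE} C.~Hei\ss, I.~G\"uhring, M.~Eigel. Multilevel CNNs for parametric PDEs. arXiv:2304.00388 (2023).

\bibitem{HSZ} L.~Herrmann, C.~Schwab, J.~Zech. Neural and spectral operator surrogates: unified construction and expression rate bounds. arXiv:2207.04950 (2022).

\bibitem{HSSV} D.~Hsu, C.~Sanford, R.~Servedio, E.~V.~Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. \emph{Conference on Learning Theory}, 2021.

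\bibitem{KMP} F.~Kr\"opfl, R.~Maier, D.~Peterseim. Neural network approximation of coarse-scale surrogates in numerical homogenization. arXiv:2209.02624 (2022).

\bibitem{Mak} Y.~Makovoz. Random approximants and neural networks. \emph{J. Approx. Theory} 85 (1996), 98--109.

\bibitem{MS} C.~Marcati, C.~Schwab. Expression rates of neural operators for linear elliptic PDEs in polytopes. arXiv:2409.17552 (2024).

\bibitem{Pin} A.~Pinkus. \emph{$n$-Widths in Approximation Theory}. Springer, 1985.

\bibitem{Pis} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle} 1980--1981, Expos\'e V.

\bibitem{SX} J.~W.~Siegel, J.~Xu. High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. \emph{Appl. Comput. Harmon. Anal.} 58 (2022), 1--26.

\bibitem{Tem} V.~Temlyakov. On optimal recovery in $L_2$. \emph{J. Complexity} 65 (2021), 101545.

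\bibitem{YS} G.~Yehudai, O.~Shamir. On the power and limitations of random features for understanding neural networks. \emph{Advances in Neural Information Processing Systems} 32, 2019.

\end{thebibliography}
\end{document}
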